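\documentclass[11pt]{amsart}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\title[The Convergence Threshold of Lipschitz-Free Mirror Descent]{The Exact Convergence Threshold of Lipschitz-Free Mirror Descent for Relatively Strongly Convex Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Lipschitz-free estimates for mirror descent bound the error by the subgradients met along the trajectory, and so leave open whether the method converges. In this paper, we determine when it does. Consider a relatively $\mu$-strongly convex function on the simplex in $\mathbb{R}^n$, with the entropy as prox-function and the step sizes $2/(\mu(k+1))$. If its modulus of continuity is at most $(\Lambda+o(1))\,t\ln\frac1t\ln\ln\frac1t$ with $\Lambda<\mu c_n/2$, the rate is $\mathcal{O}(1/N)$. For $\Lambda=\mu c_n/2$, the method can diverge. The constants $c_n$ are explicit and decrease from $c_2\approx3.591$ to $e$. A threshold on the growth of the subgradients, with the same constants, holds for a large class of separable prox-functions. Other predetermined step sizes restore convergence for all continuous objectives, at the rate $\mathcal{O}(1/\log^*N)$, but none achieve $o(16^{-\log^*N})$, even on functions that are H\"older continuous with every exponent below one. In contrast, there is a bounded prox-function for which the rate is always $\mathcal{O}(1/N)$.
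\end{abstract}

\maketitle

\section{Introduction}

Mirror descent \cite{NY,BT} adapts the subgradient method to the geometry of the feasible set through a prox-function $\psi$. For $\mu$-strongly convex objectives, the standard step sizes are $\gamma_k=2/(\mu(k+1))$. With linearly weighted averaging, they give the rate $\mathcal{O}(1/N)$ for Lipschitz continuous functions \cite{LSB}. These step sizes do not involve the Lipschitz constant, so one may hope that Lipschitz continuity is not needed at all.

Estimates that do not assume it were obtained for convex functions in \cite{XZZ,YA}. For functions that are $\mu$-strongly convex relative to $\psi$, Alkousa and Stonyakin \cite[Theorem 3.1]{AS} proved that the standard step sizes give
\begin{equation}\label{eq_AS}
    f(\widehat{x}^N)-f^*\leq\frac{2}{\mu N(N+1)}\sum_{k=1}^N\frac{k\|\nabla f(x^k)\|_*^2}{k+1},
    \qquad \widehat{x}^N=\frac{2}{N(N+1)}\sum_{k=1}^Nkx^k.
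\end{equation}
Their motivating example of a non-Lipschitz function is $-\sqrt{x}$. For such a function, however, the right-hand side of \eqref{eq_AS} depends on where the iterates go. This raises the question that we study: \emph{how far from Lipschitz continuous can $f$ be, if \eqref{eq_AS} is still to tend to zero?}

Several sufficient conditions for convergence with predetermined step sizes are known. They include relative smoothness \cite{BBT,LFN} and relative Lipschitz continuity \cite{Lu,ZPSH}. Closest to our positive result is the work of Grimmer and Li \cite{GL}, who build on \cite{Grimmer}. In the Euclidean setting, they assume $\|\nabla f(x)\|^2\leq L_0^2+L_1(f(x)-f^*)$ and show that the iterates can grow exponentially for a while, but then converge at the rate $\mathcal{O}(1/N)$. Another approach is to change the method, for instance by a line search \cite{LC} or by keeping the iterates away from the boundary \cite{ZZX}.

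On the negative side, it is well known that explicit steps overshoot when the vector field grows quickly. See \cite{HJK} for Euler's scheme and \cite{OLL} for the exponentiated gradient method with online logarithmic losses. Kovalev \cite{Kovalev} proved that exponential factors are unavoidable in the complexity of stochastic gradient descent on a class of functions with unbounded gradients. Lower bounds for all infinite step size sequences are known for Lipschitz functions \cite{KS} and for smooth functions \cite{TFZH}, where the rates are polynomial. We do not know of an earlier condition for the convergence of the standard method that is matched by a counterexample.

In this paper, we work mainly on the simplex, with prox-functions whose gradients blow up at the boundary. The iterates then stay in the relative interior, so the method is defined for every convex objective. Our results are the following.
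\begin{enumerate}
\item For the entropy, the critical modulus of continuity is
\[
    \frac{\mu c_n}{2}\,t\ln\frac1t\,\ln\ln\frac1t,\qquad c_n=\min_{\lambda>1}\frac{\lambda^n-1}{(\lambda^{n-1}-1)\ln\lambda}.
\]
With any smaller constant, the bound \eqref{eq_AS} is $\mathcal{O}(1/N)$ from every starting point. With the constant $\mu c_n/2+o(1)$, both the best and the averaged iterate can fail. An analogous statement, with the same $c_n$, holds for separable prox-functions whose gradients belong to $L\log L$.
\item There is a sequence of step sizes, depending only on $\mu$, with which the entropic method has the rate $\mathcal{O}(1/\log^*N)$ for all continuous relatively strongly convex functions. Here $\log^*$ is the iterated logarithm. This function cannot be avoided: for every predetermined sequence, there is a H\"older continuous objective on which the error is of order at least $16^{-\log^*N}$ infinitely often.
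\item There is a prox-function, uniformly as close to the entropy as we wish, for which \eqref{eq_AS} is $\mathcal{O}(1/N)$ for all continuous relatively strongly convex functions. For the Euclidean prox-function, no modulus of continuity weaker than the Lipschitz one guarantees convergence.
\end{enumerate}

Section~\ref{sect_basics} fixes the notation and collects the basic inequalities. The three groups of results are proved in Sections~\ref{sect_threshold}, \ref{sect_steps} and~\ref{sect_prox}. Section~\ref{sect_examples} gives an explicit example on each side of the threshold.

\section{Fundamentals}\label{sect_basics}

Let $n\geq2$ and $Q=\{x\in\mathbb{R}^n_+:\sum_ix_i=1\}$. We write $Q^\circ$ for the relative interior of $Q$, $e_1,\ldots,e_n$ for its vertices, $\mathbf{1}$ for the vector of ones, and $\bar{x}=\mathbf{1}/n$. For vectors, subscripts denote coordinates and superscripts count iterations.

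A \emph{kernel} is a continuous function $\rho:(0,1]\to[0,\infty)$ such that $\rho(t)+t$ is non-increasing, $\rho(1)=0$, $\rho(0+)=\infty$ and $\int_0^1\rho<\infty$. It defines the prox-function and the Bregman divergence
\[
    \psi(x)=-\sum_{i=1}^n\int_0^{x_i}\rho(t)\,dt,\qquad V_\psi(y,x)=\psi(y)-\psi(x)-\langle\nabla\psi(x),y-x\rangle.
\]
The function $\psi$ is continuous on $Q$, differentiable on $Q^\circ$, and $1$-strongly convex in the Euclidean norm. We use this norm, since the choice of a norm affects only the constants in our rates. The kernel $\ln(1/t)$ gives the entropy $\sum_ix_i\ln x_i$, up to a constant. The kernels $(t^{-a}-1)/a$, $0<a<1$, give the Tsallis entropies.

Let $\mathcal{F}_\mu$ be the class of continuous relatively $\mu$-strongly convex functions, that is,
\[
    f=\mu\psi+h,\qquad h\text{ convex and continuous on }Q.
\]
We minimize $f$ over $Q$ by Algorithm~\ref{alg}, and write $\beta_k=\mu\gamma_k$. The step sizes $\gamma_k=2/(\mu(k+1))$ are called \emph{standard}.

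\begin{algorithm}[!ht]
\caption{Mirror descent.}\label{alg}
\begin{algorithmic}[1]
    \REQUIRE positive step sizes $\{\gamma_k\}_{k\geq1}$ and a point $x^1\in Q^\circ$.
    \FOR{$k=1,2,\ldots$}
    \STATE Take any $\nabla f(x^k)\in\partial f(x^k)$.
    \STATE $x^{k+1}=\arg\min_{x\in Q}\{\gamma_k\langle\nabla f(x^k),x\rangle+V_\psi(x,x^k)\}$.
    \ENDFOR
\end{algorithmic}
\end{algorithm}

At a point of $Q\setminus Q^\circ$, the derivative of $\psi$ towards $\bar{x}$ is $-\infty$. Hence the iterates and the unique minimizer $x^*$ of $f$ lie in $Q^\circ$. We put $f^*=f(x^*)$. Differentiability is understood within the affine hull of $Q$. Adding a multiple of $\mathbf{1}$ to a subgradient does not change the method, so we normalize $\nabla f(x)$ to have zero coordinate sum. These subgradients are bounded on compact subsets of $Q^\circ$. The constants in our $\mathcal{O}(\cdot)$ rates may depend on the problem and on the run of the algorithm, but not on $N$.

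The usual one-step inequality is
\[
    f(x^k)-f^*\leq\frac{\gamma_k}{2}\|\nabla f(x^k)\|^2+\Big(\frac1{\gamma_k}-\mu\Big)V_\psi(x^*,x^k)-\frac1{\gamma_k}V_\psi(x^*,x^{k+1}).
\]
See the proof of \cite[Theorem 3.1]{AS}, which uses the differentiability of $\psi$ only at the iterates. Suppose that $\gamma_k=2/(\mu(s_k+1))$ for $a\leq k\leq b$, where $s_a,\ldots,s_b$ are consecutive positive integers. Multiplying by $2s_k$ and summing, we get
\begin{multline}\label{eq_sum}
    \sum_{k=a}^b2s_k\big(f(x^k)-f^*\big)+\mu s_b(s_b+1)V_\psi(x^*,x^{b+1})\\
    \leq\mu s_a(s_a-1)V_\psi(x^*,x^a)+\frac2\mu\sum_{k=a}^b\|\nabla f(x^k)\|^2.
\end{multline}

We measure the approach to the boundary by the \emph{depths}
\[
    d_i(x)=\rho(x_i)-\min_j\rho(x_j),\qquad d^k=d(x^k),\qquad D_k=\max_id_i^k.
\]
Since $1/n\leq\max_jx_j<1$ on $Q^\circ$, we have
\begin{equation}\label{eq_depth}
    d_i(x)<\rho(x_i)\leq d_i(x)+r,\qquad r:=\rho(1/n).
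\end{equation}
Thus, if $\sup_kD_k<\infty$, the iterates stay in a compact subset of $Q^\circ$. Every vector $d$ with $\min_id_i=0$ equals $d(x)$ for exactly one $x\in Q^\circ$. Indeed, $\sum_i\rho^{-1}(d_i+c)$ decreases continuously from a value above $1$ to $0$ as $c$ runs through $[0,\infty)$. The optimality condition for line 3 of Algorithm~\ref{alg} reads
\begin{equation}\label{eq_update}
    d^{k+1}\in(1-\beta_k)d^k+\gamma_kg^k+\mathbb{R}\mathbf{1},\qquad g^k=\nabla f(x^k)-\mu\nabla\psi(x^k)\in\partial h(x^k).
\end{equation}

The modulus of continuity of a function $F$ on $Q$ is
\[
    \omega_F(t)=\sup\{|F(x)-F(y)|:\ x,y\in Q,\ \tfrac12\|x-y\|_1\leq t\}.
\]
For $0<t<1$, we describe the growth of the subgradients of $h$ by
\[
    P(t)=\sup\{g_j-g_i:\ x\in Q^\circ,\ g\in\partial h(x),\ 1\leq i,j\leq n,\ x_i\geq t\}.
\]
This function is non-negative and non-increasing. Fix $B>0$ with $B\geq\max_Qh-\min_Qh$. The subgradient inequality between $x$ and $x+t(e_j-e_i)$ gives
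\begin{equation}\label{eq_P}
    P(t)\leq\omega_h(t)/t\leq B/t.
\end{equation}

\begin{lemma}\label{lem_step}
Let $\ell$ be an index with $d_\ell^{k+1}=0$. Then, for all $i$,
\begin{equation}\label{eq_step}
    d_i^{k+1}\leq(1-\beta_k)d_i^k+\gamma_kP(x_\ell^k)-(1-\beta_k)d_\ell^k.
\end{equation}
\end{lemma}

\begin{proof}
Subtract coordinate $\ell$ of \eqref{eq_update} from coordinate $i$, and use $g_i^k-g_\ell^k\leq P(x_\ell^k)$.
\end{proof}

Finally, let $T(0)=1$, $T(j+1)=e^{T(j)}$, and $\log^*N=\min\{j\geq0:T(j)\geq N\}$.

\begin{lemma}\label{lem_tower}
Suppose that $\rho(t)\geq\ln(1/t)$ and that $\beta_k\leq1$ for all $k$. Then there is an integer $k_0$ such that $D_k\leq T(k+k_0)$ for all $k$.
\end{lemma}

\begin{proof}
By \eqref{eq_depth}, we have $1/x_\ell^k\leq e^{D_k+r}$. So \eqref{eq_P} and \eqref{eq_step} give $D_{k+1}\leq D_k+Ce^{D_k}$ with $C=Be^r/\mu$. Choose $c\geq0$ with $Ce^{-c}\leq1/2$, and put $E_k=D_k+c$. Then $E_{k+1}\leq E_k+\frac12e^{E_k}\leq e^{E_k}$, and the claim follows by induction.
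\end{proof}

\section{The convergence threshold for the standard step sizes}\label{sect_threshold}

For $\lambda>1$, let
\begin{equation}\label{eq_theta}
    \theta_n(\lambda)=\frac{\lambda^n-1}{\lambda^{n-1}-1}=1+\Big(\sum_{j=1}^{n-1}\lambda^{-j}\Big)^{-1}=\lambda+\Big(\sum_{j=0}^{n-2}\lambda^{j}\Big)^{-1}.
\end{equation}
We define
\[
    c_n=\min_{\lambda>1}\frac{\theta_n(\lambda)}{\ln\lambda},\qquad\qquad
    \Lambda(f)=\limsup_{t\to0}\frac{P(t)}{\rho(t)\ln\rho(t)}.
\]
Numerically, $c_2\approx3.591$, $c_3\approx2.955$ and $c_4\approx2.800$. The last expression in \eqref{eq_theta} shows that $c_n$ decreases to $e$.

In each iteration, one coordinate is brought to depth zero, and its overshoot is added to the depths of the other coordinates. The next lemma bounds the growth that this operation can produce. Let $d_{[1]}\geq\ldots\geq d_{[n]}$ be the decreasing rearrangement of a vector $d$.

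\begin{lemma}\label{lem_W}
Let $\lambda>1$, $C\geq0$ and $W(d)=\sum_{j=1}^{n-1}\lambda^{-j}d_{[j]}$. Suppose that $d,d'\in\mathbb{R}^n_+$, $d_{[n]}=0$, $d'_\ell=0$, and
\[
    d_i'\leq d_i+(\theta_n(\lambda)-1)d_\ell+C\qquad\forall i\neq\ell.
\]
Then $W(d')\leq\lambda W(d)+nC$.
\end{lemma}

\begin{proof}
Let $d_\ell=d_{[m]}$. We compare the rearrangements of $(d'_i)_{i\neq\ell}$ and $(d_i)_{i\neq\ell}$. Since $(\theta_n(\lambda)-1)\sum_{j=1}^{n-1}\lambda^{-j}=1$, we get
\[
    W(d')\leq\sum_{j<m}\lambda^{-j}d_{[j]}+\sum_{j>m}\lambda^{1-j}d_{[j]}+d_{[m]}+nC.
\]
Also, $\lambda W(d)=\sum_{j=1}^n\lambda^{1-j}d_{[j]}$ and $1-\lambda^{1-m}=\sum_{j<m}(\lambda^{1-j}-\lambda^{-j})$. Therefore,
\[
    \lambda W(d)+nC-W(d')\geq\sum_{j<m}(\lambda^{1-j}-\lambda^{-j})(d_{[j]}-d_{[m]})\geq0.\qedhere
\]
\end{proof}

\begin{theorem}\label{theo_conv}
Let $\rho$ be any kernel, and let $f\in\mathcal{F}_\mu$ satisfy $\Lambda(f)<\mu c_n/2$. Then, for every $x^1\in Q^\circ$ and every choice of subgradients, the iterates of Algorithm~\ref{alg} with the standard step sizes stay in a compact subset of $Q^\circ$. Consequently, the right-hand side of \eqref{eq_AS} is $\mathcal{O}(1/N)$, and
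\[
    f(\widehat{x}^N)-f^*=\mathcal{O}(1/N),\qquad V_\psi(x^*,x^N)=\mathcal{O}(1/N).
\]
\end{theorem}

\begin{proof}
Fix $a$ with $2\Lambda(f)/\mu<a<c_n$. There is $C\geq0$ such that
\[
    P(x_i)\leq\mu\Big(\frac a2\,d_i(x)\ln(1+d_i(x))+C\Big)\qquad\forall x\in Q^\circ,\ \forall i.
\]
For large $d_i(x)$, this follows from \eqref{eq_depth} and the definition of $\Lambda(f)$. For bounded $d_i(x)$, it follows from \eqref{eq_depth} and \eqref{eq_P}. Put $u_k=\ln(1+D_k)$ and $q_k=au_k/(k+1)$. Lemma~\ref{lem_step} gives
\begin{equation}\label{eq_main}
    d_i^{k+1}\leq(1-\beta_k)d_i^k+(q_k+\beta_k-1)d_\ell^k+C\beta_k,\qquad d_\ell^{k+1}=0.
\end{equation}

\emph{Step 1: the depths grow at most exponentially.} From \eqref{eq_main}, we find $1+D_{k+1}\leq(1+D_k)(1+C+q_k)$. Choose $M\geq u_1$ with $\ln(1+C+aM)\leq M$. If $u_k\leq Mk$, then $q_k\leq aM$ and $u_{k+1}\leq M(k+1)$. Hence $v:=\limsup_ku_k/k$ is finite.

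\emph{Step 2: $v=0$.} Suppose that $v>0$. Then $av<c_nv\leq\theta_n(e^v)$. By continuity, there is $\lambda\in(1,e^v)$ with $av<\theta_n(\lambda)$. Since $\limsup_k(q_k+\beta_k)=av$, we have $q_k+\beta_k\leq\theta_n(\lambda)$ for all large $k$. For these $k$, \eqref{eq_main} and Lemma~\ref{lem_W} give
\[
    W(d^{k+1})\leq\lambda W(d^k)+nC.
\]
Thus $D_k\leq\lambda W(d^k)=\mathcal{O}(\lambda^k)$. This means that $v\leq\ln\lambda<v$, a contradiction.

\emph{Step 3: the depths are bounded.} By Step 2, we have $q_k+\beta_k\leq1$ for all large $k$. For these $k$, \eqref{eq_main} gives
\[
    D_{k+1}\leq(1-\beta_k)D_k+C\beta_k\leq\max\{D_k,C\}.
\]
So the iterates stay in a compact subset of $Q^\circ$, and $\sup_k\|\nabla f(x^k)\|<\infty$. The rates follow from \eqref{eq_sum} with $s_k=k$ and Jensen's inequality.
\end{proof}

The last inequality in the proof of Lemma~\ref{lem_W} is an equality when $m=1$, that is, when the smallest coordinate of the iterate becomes the largest one. We now construct a function for which this happens in every iteration after the first.

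\begin{theorem}\label{theo_div}
Let $\rho$ be a kernel with
\begin{equation}\label{eq_LlogL}
    \int_0^1\rho(t)\ln(1+\rho(t))\,dt<\infty,
\end{equation}
and let $0<\delta\leq1/n$. There is $f\in\mathcal{F}_\mu$ with $\Lambda(f)=\mu c_n/2$ that has the following property. If Algorithm~\ref{alg} with the standard step sizes starts at any $x^1$ with $\min_ix_i^1\geq\delta$, then $f$ is differentiable at all iterates, and
\[
    \inf_{k\geq1}f(x^k)>f^*,\qquad\lim_{N\to\infty}f(\widehat{x}^N)>f^*.
\]
\end{theorem}

\begin{proof}
Let $\lambda$ attain the minimum in the definition of $c_n$. Both $\theta_n(\lambda)/\lambda$ and $\lambda/\ln\lambda$ are decreasing on $(1,e]$, so $\lambda\geq e$.

\emph{Step 1: the trajectory.} We first prescribe points $x^2,x^3,\ldots$, and show in Step 2 that they are the iterates. Take $x^2\in Q^\circ$ with distinct coordinates and $\min_ix_i^2\leq\delta/2$. Fix $J>\max\{r,4D_2/\delta\}$, and put $J_k=J\lambda^k$. For $k\geq2$, let $\ell_k$ be the index of the largest entry of $d^k$, and define $x^{k+1}$ by
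\[
    d^{k+1}_{\ell_k}=0,\qquad d_i^{k+1}=(1-\beta_k)d_i^k+J_k\quad(i\neq\ell_k).
\]
Equivalently,
\begin{equation}\label{eq_G}
    d^{k+1}=(1-\beta_k)d^k-\gamma_kG_ke_{\ell_k}+J_k\mathbf{1},\qquad G_k=\frac\mu2\big((k-1)D_k+(k+1)J_k\big).
\end{equation}
The largest entry becomes the smallest, and the others keep their order. Hence the entries remain distinct, and $\ell_k$ runs cyclically through all $n$ indices.

By induction, $D_k\leq J_k/(\lambda-1)$. Also, $D_{k+1}\geq J_k$. Therefore $D_{k+1}-D_k\geq J_k/3>r$, and the numbers $G_k$ increase. By \eqref{eq_depth}, the smallest coordinate $t_k=x^k_{\ell_k}$ satisfies
\begin{equation}\label{eq_tk}
    D_k<\rho(t_k)<D_{k+1}\qquad(k\geq2).
\end{equation}
For $k\geq n+1$, coordinate $\ell_k$ had depth zero at time $k-n+1$. Thus, as $k\to\infty$,
\[
    D_k=\sum_{j=1}^{n-1}J_{k-j}\prod_{l=k-j+1}^{k-1}(1-\beta_l)\sim J_k\sum_{j=1}^{n-1}\lambda^{-j}=\frac{J_k}{\theta_n(\lambda)-1}.
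\]
It follows that $\ln D_k\sim k\ln\lambda$, and
\begin{equation}\label{eq_Gasymp}
    G_k\sim\frac{\mu k}{2}\,\theta_n(\lambda)D_k\sim\frac{\mu c_n}{2}\,D_k\ln D_k.
\end{equation}

\emph{Step 2: the function.} Let $\varphi$ be the continuous piecewise linear function on $(0,1]$ with $\varphi(t_2)=2\mu D_2$ and
\[
    \varphi'(t)=\begin{cases}-G_2,&\rho(t)<D_3,\\-G_k,&D_k<\rho(t)<D_{k+1},\ k\geq3.\end{cases}
\]
It is convex and strictly decreasing. By \eqref{eq_Gasymp}, its left derivative satisfies
\begin{equation}\label{eq_phi}
    |\varphi'_-(t)|\leq\Big(\frac{\mu c_n}{2}+o(1)\Big)\rho(t)\ln\rho(t)\qquad(t\to0).
\end{equation}
So $\varphi$ extends continuously to $[0,1]$, by \eqref{eq_LlogL}. Define
\[
    h(x)=\max\big\{\mu\langle d^2,x\rangle,\ \varphi(x_1),\ldots,\varphi(x_n)\big\},\qquad f=\mu\psi+h.
\]
The linear function in this maximum takes values in $[0,\mu D_2]$. Since $G_2\geq\mu J$, we have $\varphi(t)\leq2\mu D_2-\mu J\delta/2<0$ for $t\geq\delta$. Hence $h$ equals the linear function near every admissible starting point, including $\bar{x}$. As $\beta_1=1$, \eqref{eq_update} shows that the first step leads to the prescribed point $x^2$.

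For $k\geq2$, we have $\varphi(t_k)\geq\varphi(t_2)>\mu D_2$. So $h(x)=\varphi(x_{\ell_k})$ near $x^k$. By \eqref{eq_tk}, this function is affine near $x^k$, with gradient $-G_ke_{\ell_k}$. Comparing \eqref{eq_update} with \eqref{eq_G}, we see that the algorithm follows the prescribed trajectory.

\emph{Step 3: the conclusions.} All entries of $d^{k+1}$ except one are at least $J_k$, so $x^{k+1}-e_{\ell_k}\to0$. Since $\ell_k$ is cyclic, $\widehat{x}^N\to\bar{x}$. The point $\bar{x}$ is not optimal, because $\nabla f(\bar{x})\in\mu d^2+\mathbb{R}\mathbf{1}$ is non-zero. No iterate is optimal, because $f$ is differentiable at $x^k$ and $x^{k+1}\neq x^k$. The limit points of the iterates are vertices, which are not optimal either. This proves both inequalities.

Finally, up to a multiple of $\mathbf{1}$, a subgradient of $h$ at $x\in Q^\circ$ is a convex combination of $\mu d^2$ and vectors $\sigma_ie_i$ with $\sigma_i\in\partial\varphi(x_i)$, $\sigma_i<0$. Thus $P(t)\leq\mu D_2+|\varphi_-'(t)|$, and \eqref{eq_phi} gives $\Lambda(f)\leq\mu c_n/2$. Strict inequality is excluded by Theorem~\ref{theo_conv}.
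\end{proof}

Condition \eqref{eq_LlogL} holds for the entropy and for the Tsallis entropies. For the entropy, the threshold can be stated without subgradients.

\begin{corollary}\label{cor_entropy}
Let $\psi$ be the entropy and $A\geq0$. Algorithm~\ref{alg} with the standard step sizes and $x^1=\bar{x}$ satisfies $f(\widehat{x}^N)\to f^*$ for all $f\in\mathcal{F}_\mu$ with
\begin{equation}\label{eq_modulus}
    \limsup_{t\to0}\frac{\omega_f(t)}{t\ln\frac1t\ln\ln\frac1t}\leq A
\end{equation}
if and only if $A<\mu c_n/2$. In that case, the rate is $\mathcal{O}(1/N)$ from every $x^1\in Q^\circ$.
\end{corollary}

\begin{proof}
It suffices to show that the left-hand side of \eqref{eq_modulus} equals $\Lambda(f)$. Since $\omega_\psi(t)\leq n\int_0^t\rho=\mathcal{O}(t\ln\frac1t)$, we may replace $\omega_f$ by $\omega_h$. By \eqref{eq_P}, the upper limit is then at least $\Lambda(f)$.

Conversely, suppose that $\Lambda(f)<\infty$. Let $x,y\in Q^\circ$ with $\frac12\|x-y\|_1\leq t$, and put $m_i=(x_i-y_i)_+$, so that $\sum_im_i\leq t$. We pass from $x$ to $y$ by finitely many moves in directions $e_j-e_i$ with $x_i>y_i$ and $x_j<y_j$. During such a move, the derivative of $h$ is at most $P(s)$, where $s$ is the current value of coordinate $i$. Since $P$ is non-negative and non-increasing,
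\[
    h(y)-h(x)\leq\sum_{i=1}^n\int_0^{m_i}P(s)\,ds\leq n\int_0^{t/n}P(s)\,ds\leq(\Lambda(f)+o(1))\,t\ln\frac1t\ln\ln\frac1t.
\]
By continuity, this bound extends to $x,y\in Q$.
\end{proof}

\begin{remark}
For the entropy, the usual relative conditions lie strictly below the threshold. If $h$ is relatively smooth \cite{BBT,LFN}, relatively Lipschitz \cite{Lu,ZPSH}, or a sum of such functions, then there are $L$ and $M$ with
\[
    h(y)\leq h(x)+\langle g,y-x\rangle+LV_\psi(y,x)+M\qquad\forall x\in Q^\circ,\ y\in Q,\ g\in\partial h(x).
\]
For $y=e_i$, this gives $\langle g,x\rangle-g_i\leq B+M+L\ln(1/x_i)$. By convexity, $g_j-\langle g,x\rangle\leq B$. Hence $P(t)=\mathcal{O}(\ln\frac1t)$ and $\Lambda(f)=0$.
\end{remark}

\section{Mirror descent with arbitrary predetermined step sizes}\label{sect_steps}

In Section~\ref{sect_threshold}, the step sizes were fixed. We now ask whether another sequence, which again depends on $f$ only through $\mu$, can handle the functions above the threshold. Throughout this section, $\psi$ is the entropy.

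Consider the standard rule with a counter that occasionally jumps forward. Let $N_0=0$, and for $j\geq0$ put
\begin{equation}\label{eq_schedule}
\begin{gathered}
    K_j=\lceil T(2N_j)\rceil,\qquad N_{j+1}=N_j+K_j^2,\\
    s_k=K_j+k-N_j,\qquad\gamma_k=\frac{2}{\mu(s_k+1)}\qquad(N_j<k\leq N_{j+1}).
\end{gathered}
\end{equation}
These step sizes decrease, since $K_j+K_j^2\leq2N_{j+1}\leq K_{j+1}$. We call the iterations $N_j<k\leq N_{j+1}$ stage $j$.

\begin{theorem}\label{theo_upper}
Run Algorithm~\ref{alg} with the step sizes \eqref{eq_schedule}. Let $\widetilde{x}^N$ be the average of the iterates, with weights $s_k$, over the last stage completed by iteration $N$. Then, for every $n\geq2$, $f\in\mathcal{F}_\mu$ and $x^1\in Q^\circ$,
\[
    f(\widetilde{x}^N)-f^*=\mathcal{O}(1/\log^*N).
\]
Moreover, the error is $\mathcal{O}(1/N)$ along the subsequence $N=N_1,N_2,\ldots$
\end{theorem}

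\begin{proof}
Let $C=nB/\mu$. Since $1/x_\ell^k\leq n\exp(d_\ell^k)$, \eqref{eq_P} and \eqref{eq_step} give
\[
    D_{k+1}\leq(1-\beta_k)D_k+\chi_k(d_\ell^k),\qquad\chi_k(d)=C\beta_ke^d-(1-\beta_k)d.
\]
Fix a large $j$, and put $R=T(2N_j-2)$. By Lemma~\ref{lem_tower}, we have $R\geq\max\{D_{N_j+1},C,2\}$. For $k>N_j$, we have $\beta_k\leq2/K_j\leq2\exp(-e^R)$, and so
\begin{equation}\label{eq_trap}
    \beta_k\leq1/2,\qquad C\beta_ke^R\leq1.
\end{equation}
Then $\chi_k(R)\leq1-R/2\leq0$. Since $\chi_k$ is convex, $\chi_k\leq\chi_k(0)=C\beta_k$ on $[0,R]$. Thus $D_k\leq R$ implies $D_{k+1}\leq(1-\beta_k)R+C\beta_k\leq R$. Therefore the depths are bounded, and so are $\|\nabla f(x^k)\|$ and $V_\psi(x^*,x^k)$.

Now apply \eqref{eq_sum} to an arbitrary stage $j$. The right-hand side is $\mathcal{O}(K_j^2)$, and the weights $2s_k$ sum to at least $K_j^4$. Since $N_{j+1}\leq2K_j^2$, the average over this stage has error $\mathcal{O}(1/N_{j+1})$. This average is the output for $N_{j+1}\leq N<N_{j+2}$. For these $N$, we have $N\leq2K_{j+1}^2\leq T(2N_{j+1}+1)$, and hence $\log^*N\leq3N_{j+1}$.
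\end{proof}

The next theorem shows that the iterated logarithm is unavoidable. By an \emph{output rule}, we mean a sequence of maps that assign a point $\widetilde{x}^N\in Q$ to the data $(x^k,\nabla f(x^k))_{k\leq N}$. This covers the last iterate and all averages whose weights are fixed or depend on the subgradients. The theorem covers the best iterate as well.

\begin{theorem}\label{theo_lower}
Let $n\geq2$, $\mu>0$ and $x^1=\bar{x}$. For every sequence of positive step sizes and every output rule, there is $f\in\mathcal{F}_\mu$ that is H\"older continuous with every exponent $\nu<1$, is differentiable at all iterates of Algorithm~\ref{alg}, and satisfies
\begin{equation}\label{eq_lower}
    \min\big\{f(\widetilde{x}^N),f(x^1),\ldots,f(x^N)\big\}-f^*\geq\frac{\mu}{n+22}\,16^{-\log^*N}
\end{equation}
for infinitely many $N$.
\end{theorem}

The proof rests on an alternative. If the sequence contains very long runs of very small steps, then the method learns almost nothing during these runs, and we can use nested intervals as in the resisting oracles of \cite{NY}. If it does not, then we can make the iterates overshoot forever.

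\begin{proof}
Replacing $f$ by $f/\mu$ and $\gamma_k$ by $\mu\gamma_k$, we assume that $\mu=1$.

\emph{Reduction to a scalar recursion.} Let $\Gamma:[0,\infty)\to[3,\infty)$ be non-decreasing and constant on $[0,2]$, with $\ln\Gamma(s)=o(s)$ as $s\to\infty$. For $w\in[1,2]$, put
\[
    \Phi(y)=\operatorname{sign}(y-w)\,\Gamma(|y|),\qquad Y(\xi)=\ln\frac{(n-1)\xi}{1-\xi},\qquad h(x)=\int_0^{x_1}\Phi(Y(\xi))\,d\xi,
\]
with $Y(0)=-\infty$ and $Y(1)=\infty$. The function $\Phi$ is non-decreasing, so $h$ is convex. For every $\nu<1$, we have $|\Phi(Y(\xi))|\leq C_\nu\min\{\xi,1-\xi\}^{\nu-1}$. Hence $f=\psi+h$ belongs to $\mathcal{F}_1$ and is H\"older continuous with every exponent $\nu<1$.

By \eqref{eq_update}, the last $n-1$ coordinates of each iterate are equal. The numbers $y_k=Y(x_1^k)=d_2^k-d_1^k$ satisfy
\begin{equation}\label{eq_scalar}
    y_1=0,\qquad y_{k+1}=y_k-\gamma_k\big(y_k+\Phi(y_k)\big),
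\end{equation}
provided that $\Phi$ is continuous at each $y_k$. This will hold in both constructions below.

For fixed $x_1=\xi$, the function $f$ is smallest when the other coordinates are equal. This minimum has derivative $Y(\xi)+\Phi(Y(\xi))$ in $\xi$, almost everywhere. The derivative is at most $-1$ for $Y(\xi)<w$ and at least $1$ for $Y(\xi)>w$. Also, $Y'=2+(n-1)e^{-Y}+e^Y/(n-1)\leq n+22$ when $0\leq Y\leq3$. Therefore,
\begin{equation}\label{eq_gap}
    f(x)-f^*\geq\frac{\min\{1,|Y(x_1)-w|\}}{n+22}\qquad\forall x\in Q.
\end{equation}

\emph{Blocks of iterations.} Let $\delta_i=16^{-i}/2$ and $k_1=1$. Let $k_{i+1}$ be the smallest $k>k_i$ such that
\[
    \gamma_{k_i}+\ldots+\gamma_{k-1}>\delta_i\qquad\text{or}\qquad k-k_i\geq T(i).
\]
Block $i$ consists of the iterations $k_i\leq k<k_{i+1}$. Its steps, without the last one, sum to at most $\delta_i$. We call the block \emph{light} if all its steps sum to at most $\delta_i$. A light block has length at least $T(i)$. Every block has length at most $T(i)+1$, so $k_i\leq T(i)$ by induction.

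\emph{Case 1: infinitely many blocks are light.} Take $\Gamma\equiv3$. We construct nested closed intervals $I_i$ of length $16^{1-i}$, starting with $I_1=[1,2]$. They will be such that $y_1,\ldots,y_{k_i}$ and the gradients at the iterations $k<k_i$ do not depend on $w\in I_i$.

Let $c$ be the midpoint of $I_i$. If $y_{k_i}\leq c$, let $I'$ be the rightmost quarter of $I_i$, and consider $w\in I'$. While $y_k<w$, recursion \eqref{eq_scalar} reads $3-y_{k+1}=(1-\gamma_k)(3-y_k)$. By induction, throughout block $i$,
\[
    3-y_k\geq(1-\delta_i)(3-c),\qquad\text{and so}\qquad y_k\leq c+2\delta_i<w.
\]
If $y_{k_i}>c$, let $I'$ be the leftmost quarter. In the same way, $y_k+3\geq(1-\delta_i)(c+3)$, and so $y_k\geq c-5\delta_i>w$ throughout the block. In both cases, all $y_k$ in block $i$ are at distance at least $4\cdot16^{-i}-5\delta_i\geq16^{-i}$ from $I'$.

Let $N=k_{i+1}-1$. The data up to iteration $N$ do not depend on $w\in I'$, and hence neither do $y_{k_{i+1}}$ and $\widetilde{x}^N$. One of the two outer quarters of $I'$ is at distance at least $16^{-i}$ from $Y(\widetilde{x}^N_1)$. We take it as $I_{i+1}$.

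Let $w$ be the common point of the intervals $I_i$. By \eqref{eq_gap}, the left-hand side of \eqref{eq_lower} is at least $16^{-i}/(n+22)$ for $N=k_{i+1}-1$. If block $i$ is light, then $N\geq T(i)$ and $\log^*N\geq i$. This gives \eqref{eq_lower} infinitely often.

\emph{Case 2: there is $i_0\geq2$ such that no block $i\geq i_0$ is light.} For $i\geq i_0$, we construct times $u_i$, radii $R_i=U_i^4$ and slopes $G_i$ such that
\begin{equation}\label{eq_induction}
    u_i\leq k_i,\qquad|y_{u_i}|=R_i,\qquad U_i\geq T(i+1).
\end{equation}
In particular, $U_i>10^6$. The function $\Gamma$ will equal $G_{i_0-1}$ on $[0,R_{i_0}/2]$, and $G_i$ on $(R_i/2,R_{i+1}/2]$ for $i\geq i_0$.

To start, choose $U_{i_0}\geq T(i_0+1)$ so large that $G_{i_0-1}:=R_{i_0}/\gamma_1$ lies between $3$ and $\exp(U_{i_0}^2)$. Then $y_2=R_{i_0}$, and \eqref{eq_induction} holds with $u_{i_0}=2$.

Suppose that \eqref{eq_induction} holds for some $i$, and write $u,U,R$ for $u_i,U_i,R_i$. For $k\geq u$, put
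\[
    S_k=e^{-U^3}+\sum_{l=u}^{k-1}\gamma_l.
\]
Let $u\leq k\leq k_{i+1}$, so that $k\leq T(i+1)\leq U$. If $\gamma_l<e^{4U}S_l$ for all $u\leq l<k$, then
\[
    S_k\leq e^{-U^3}(1+e^{4U})^U\leq e^{-U^2}<\delta_i.
\]
This is impossible for $k=k_{i+1}$, because $u\leq k_i$ and block $i$ is not light. Hence there is a first index $v\in[u,k_{i+1})$ with $\gamma_v\geq e^{4U}S_v$, and it satisfies $e^{-U^3}\leq S_v\leq e^{-U^2}$. We set $G_i=R/(4S_v)$, so that
\begin{equation}\label{eq_Gi}
    \max\{R,e^{U^2}\}\leq G_i\leq Re^{U^3}.
\end{equation}

Assume that $y_u=R$. The case $y_u=-R$ is symmetric. While $y_k\in(R/2,R]$, a step of \eqref{eq_scalar} decreases $y_k$ by an amount between $\gamma_kG_i$ and $2\gamma_kG_i$. Since $2G_i\sum_{l=u}^{v-1}\gamma_l<2G_iS_v=R/2$, all of $y_u,\ldots,y_v$ lie in $(R/2,R]$. The next step gives
\[
    y_{v+1}\leq R-\gamma_vG_i\leq R-\tfrac14Re^{4U}\leq-e^{4U}.
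\]
Put $u_{i+1}=v+1$ and $R_{i+1}=|y_{v+1}|$. Then $U_{i+1}\geq e^U\geq T(i+2)$, so \eqref{eq_induction} holds for $i+1$. Also $R_{i+1}>2R$, so $\Gamma$ indeed equals $G_i$ near $|y_u|,\ldots,|y_v|$.

By \eqref{eq_Gi} and the choice of $G_{i_0-1}$, we have $G_{i-1}\leq\exp(U_i^2)\leq G_i$ for all $i\geq i_0$. Thus $\Gamma$ is non-decreasing. Again by \eqref{eq_Gi}, we have $\ln\Gamma(s)\leq\ln(2s)+(2s)^{3/4}$ for $s>R_{i_0}/2$. So $\Gamma$ is admissible.

The iterates and their gradients are the same for all $w\in[1,2]$, and $|y_k-w|\geq1$ for all $k$. Each number $Y(\widetilde{x}_1^N)$ is at distance at least $1/2$ from $1$ or from $2$. Choose $w\in\{1,2\}$ for which this happens infinitely often. By \eqref{eq_gap}, the left-hand side of \eqref{eq_lower} is then at least $1/(2(n+22))$ for infinitely many $N$.
\end{proof}

\begin{remark}
By Theorem~\ref{theo_lower}, no predetermined sequence guarantees the rate $1/\ln\ln\cdots\ln N$ on H\"older continuous functions, for any fixed number of logarithms. We do not determine the exact order between $16^{-\log^*N}$ and $1/\log^*N$.
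\end{remark}

\begin{remark}
It is essential in Theorem~\ref{theo_lower} that the step sizes use no information about $f$ other than $\mu$. If $B$ is known, take $C=nB/\mu$, $R=\max\{D_1,C,2\}$ and $s_k=k+K$, with an integer $K$ so large that \eqref{eq_trap} holds for all $k$. The proof of Theorem~\ref{theo_upper} then bounds the depths by $R$, and \eqref{eq_sum} gives the rate $\mathcal{O}(1/N)$.
\end{remark}

\section{Mirror descent with other prox-functions}\label{sect_prox}

We return to the standard step sizes. First we show that condition \eqref{eq_LlogL} cannot be dropped from Theorem~\ref{theo_div}. By \eqref{eq_P} and \eqref{eq_step}, a kernel of order $1/t$ would prevent overshooting. It corresponds to the logarithmic barrier, which is not available here: if a finite function on $Q$ is strongly convex relative to $\psi$, then $\psi$ is bounded. It turns out to be enough to imitate the barrier on a sparse sequence of intervals.

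For $\varepsilon>0$, let
\begin{equation}\label{eq_kernel}
    \rho(t)=\ln\frac1t+\varepsilon\sum_{m\geq1}2^{-m}\Big(\min\Big\{\frac1t,\frac{4^m}{\tau_m}\Big\}-\frac1{\tau_m}\Big)_+,\qquad\tau_m=\frac1{T(4^m)}.
\end{equation}
The $m$-th positive part is continuous and non-increasing, vanishes for $t\geq\tau_m$, and has integral $m\ln4$. Hence $\rho$ is a kernel. Its prox-function differs from that of the kernel $\ln(1/t)$ by at most $3n\varepsilon$ on $Q$.

\begin{theorem}\label{theo_kernel}
Let $\psi$ be generated by \eqref{eq_kernel}. Let $n\geq2$, $\mu>0$ and $f=\mu\psi+h$, where $h$ is any continuous convex function on $Q$. Then all the conclusions of Theorem~\ref{theo_conv} hold.
\end{theorem}

\begin{proof}
Put $R=2B/(\mu\tau_m)$. By Lemma~\ref{lem_tower}, we can fix $m$ so large that $D_{3^m}\leq R$ and
\[
    R+r<\frac{\varepsilon(4^m-1)}{2^m\tau_m},\qquad r\leq\frac{\varepsilon}{2^{m+1}\tau_m},\qquad\gamma_kB\leq\frac{(1-\beta_k)\varepsilon}{2^{m+2}}\quad\forall k\geq3^m.
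\]
Let $k\geq3^m$ and $D_k\leq R$, and take $\ell$ as in Lemma~\ref{lem_step}. By \eqref{eq_depth} and the first inequality, $\rho(x_\ell^k)<\rho(4^{-m}\tau_m)$. That is, $x_\ell^k>4^{-m}\tau_m$.

If $x_\ell^k\geq\tau_m/2$, then $P(x_\ell^k)\leq\mu R$ by \eqref{eq_P}. So \eqref{eq_step} gives $D_{k+1}\leq(1-\beta_k)R+\beta_kR=R$.

If $x_\ell^k<\tau_m/2$, then $\rho(x_\ell^k)\geq\varepsilon2^{-m-1}/x_\ell^k$. By \eqref{eq_depth} and the second inequality, $d_\ell^k\geq\varepsilon2^{-m-2}/x_\ell^k$. By \eqref{eq_P} and the third inequality, $\gamma_kP(x_\ell^k)\leq(1-\beta_k)d_\ell^k$. So \eqref{eq_step} again gives $D_{k+1}\leq R$.

Thus the depths are bounded, and the rates follow from \eqref{eq_sum}.
\end{proof}

The Euclidean prox-function is at the other extreme. For the next statement only, $Q$ is a square and the method may start on its boundary.

\begin{theorem}\label{theo_euclid}
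Let $Q=[-1,1]^2$, $\psi(x)=\frac12\|x\|^2$, $\gamma_k=2/(k+1)$ and $x^1=(-1,\frac12)$. Let $\omega:(0,\infty)\to(0,\infty)$ be non-decreasing, with $\omega(t)\to0$ and $\omega(t)/t\to\infty$ as $t\to0$. There is a $1$-strongly convex function $f$ on $Q$, with $|f(x)-f(y)|\leq\omega(\|x-y\|)$ for all sufficiently close $x\neq y$, such that for every choice of subgradients
\[
    f(x^k)-f^*\geq\tfrac18\quad\forall k\geq1,\qquad f(\widehat{x}^N)-f^*\to\tfrac18.
\]
\end{theorem}

\begin{proof}
Choose $t_k>0$ with $\omega(t)\geq4(k+1)t$ for $t\leq t_k$, and put $\varepsilon_k=\omega(t_k)/2$. Then
\begin{equation}\label{eq_eps}
    \min\{2(k+1)t,\varepsilon_k\}\leq\omega(t)/2\qquad\forall t>0.
\end{equation}
Take an even, strictly convex function $\phi\in C^1[-1,1]$ with $\phi(0)=0$, $\phi'(z)\leq z/4$ on $[0,1]$, and $\phi'(1/k)\leq\varepsilon_k$ for all $k$. For instance, $\phi'$ may be linear between consecutive points $1/k$. Define
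\[
    z_1=\tfrac12,\qquad z_{k+1}=(1-\gamma_k)z_k-\gamma_k\phi'(z_k).
\]
Then $-\frac18\leq z_2<0$, and $0<z_{k+1}/z_k<(k-1)/(k+1)$ for $k\geq2$. So the numbers $z_k$ are distinct and non-zero, and $|z_k|\leq1/k$. Put
\begin{gather*}
    a_k(x)=\phi(z_k)+\phi'(z_k)(x_2-z_k)+(k+1)\big((-1)^kx_1-1\big),\\
    h(x)=\sup_{k\geq1}\,(a_k(x))_+,\qquad f(x)=\tfrac12\big\|x-(\tfrac12,0)\big\|^2+h(x).
\end{gather*}
On $Q$, we have $a_k(x)\leq\phi'(z_k)x_2\leq\min\{\varepsilon_k,1/k\}$, and $a_k$ is $2(k+1)$-Lipschitz. By \eqref{eq_eps}, $|h(x)-h(y)|\leq\omega(\|x-y\|)/2$, which gives the required bound for $f$. Also, $h(x)=0$ when $x_2=0$, so $f^*=0$.

Suppose that $x^k=((-1)^k,z_k)$. Then $a_k(x^k)=\phi(z_k)>0$, and $a_j(x^k)<\phi(z_k)$ for $j\neq k$ by strict convexity. Since $a_j\leq1/j$ on $Q$, we have $h=a_k$ on a neighborhood of $x^k$ in $Q$. Hence every subgradient $g$ of $f$ at $x^k$ satisfies $(-1)^kg_1\geq k+1$ and $g_2=z_k+\phi'(z_k)$. The projection of $x^k-\gamma_kg$ onto $Q$ is therefore $((-1)^{k+1},z_{k+1})$. By induction, $x^k=((-1)^k,z_k)$ for all $k$. Thus $f(x^k)\geq\frac18$, and $f(\widehat{x}^N)\to f(0)=\frac18$.
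\end{proof}

\section{Examples}\label{sect_examples}

In both examples, $\psi$ is the entropy and the step sizes are standard.

\begin{example}
Let $A_1,\ldots,A_m$ be non-negative matrices with $n$ columns, and let $b_{jl}>0$. Consider the regularized minimax fitting problem with the objective
\[
    f(x)=\max_{1\leq j\leq m}\sum_l(A_jx)_l\ln\frac{(A_jx)_l}{b_{jl}}+\mu\sum_{i=1}^nx_i\ln x_i.
\]
This function is not Lipschitz continuous, and in general it is not differentiable. However, $\omega_f(t)=\mathcal{O}(t\ln\frac1t)$. By Corollary~\ref{cor_entropy}, the bound \eqref{eq_AS} is $\mathcal{O}(1/N)$ for all data, all $\mu>0$ and all $x^1\in Q^\circ$.
\end{example}

\begin{example}
Square root singularities lie above the threshold, and they do cause divergence. Let $n=2$, $\mu=1$, $x^1=\bar{x}$, and
\[
    f(x)=x_1\ln x_1+x_2\ln x_2-16\sqrt{x_1}-2\sqrt{x_2}.
\]
By \eqref{eq_update}, the numbers $y_k=\ln(x_1^k/x_2^k)$ satisfy
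\[
    y_{k+1}=(1-\gamma_k)y_k+\gamma_k\big(8\sqrt{1+e^{-y_k}}-\sqrt{1+e^{y_k}}\big).
\]
The first values are $y_1=0$, $y_2=7\sqrt2\approx9.9$, $y_3\approx-85.5$ and $y_4\approx1.4\cdot10^{19}$. If $k\geq2$ and $s=|y_k|\geq4k$, then $s\geq8$ and
\[
    -\operatorname{sign}(y_k)\,y_{k+1}\geq\frac{2(e^{s/2}-12)}{s/4+1}-s\geq2s\geq4(k+1).
\]
So the iterates approach the two vertices alternately, and $\widehat{x}^N\to\bar{x}$. This point is not optimal, since $y_2\neq0$.
\end{example}

\section{Conclusions}

In this paper, we found the range in which the Lipschitz-free estimate \eqref{eq_AS} is a convergence guarantee. For separable prox-functions on the simplex that satisfy \eqref{eq_LlogL}, the critical growth of the subgradients is $\frac12\mu c_n\rho\ln\rho$. For the entropy, this corresponds to the modulus of continuity $\frac12\mu c_nt\ln\frac1t\ln\ln\frac1t$. Below the threshold, the classical order $\mathcal{O}(1/N)$ is preserved, and at the threshold, convergence can fail.

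For H\"older continuous objectives, predetermined step sizes can restore convergence of the entropic method only at a rate governed by $\log^*N$. The step sizes \eqref{eq_schedule} and the kernel \eqref{eq_kernel} show what is possible in principle, but their constants are far too large for computation. A useful guarantee for the entropic method on such objectives therefore requires step sizes that use information about the function, such as a bound on its range or the observed subgradients.

\end{document}
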